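# Source Seeking Control of Unicycle Robots in Unknown Statistically Stationary Flows with a Sharp Search-Time Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We design a source seeking control law with one scalar state for a unicycle robot in an unknown unsteady flow. A probe ahead of the axle measures exactly the local density and flux of a transported quantity, together with their derivatives. The fields are assumed to be smooth, statistically stationary and integrable. The search starts where the quantity is lost, which for a decaying chemical means at a point drawn in proportion to the concentration. We prove that the probe reaches the source almost surely. Up to an arbitrarily small tuning loss, the mean search time is at most $L/V+(\Pi-1)(L/V+\tau)$. Here $V$ is the speed limit, $L$ and $\tau$ are the mean path length and residence time of the quantity, and $\Pi$ is its peak-to-mean ratio. No strategy has a better worst-case bound, either in free three-dimensional space or in planar domains with obstacles, and no static law for the probe velocity comes within a constant factor. The results apply to chemical plumes and to a fan driving a smooth Navier–Stokes flow.

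## I. Introduction

Animals find sources in flows that offer no steady gradient. Moths surge upwind when a pheromone filament passes [1], and walking flies stop and restart according to the timing of odor encounters [2]. A robot looking for a leak or an air supply faces the same difficulty. The signal arrives in bursts, its local maxima drift away from the source, and the present wind need not be the wind that carried the signal.

Control-theoretic guarantees mostly concern static fields. Li, Jayawardhana, Kamat and Kottapalli [3] proved that a unicycle with a projected gradient-ascent law converges to the maximum of a time-invariant, strictly concave potential. They implemented the law with airflow sensors, taking the wind to be aligned with the gradient of its strength. Their robot found an industrial fan in a turbulent room, which lies outside these hypotheses. Extremum seeking [4] and its recent successors [5], [6] dispense with the gradient measurement, but these works also assume a static field with a single extremum.

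A second family of methods addresses intermittent plumes directly. Moving upwind after a detection is a standard behavior [7]. In a lattice model with independently moving odor patches, Balkovsky and Shraiman [8] showed that a robot succeeds if it waits for a patch and then steps to where the patch came from. They also showed that casting is faster in that model. Infotaxis [9] relies on a statistical model of detections. Recent methods learn a policy with one internal variable [10] or a backward propagator [11], and are evaluated numerically.

A third family uses conservation of mass. Fluxotaxis [12] guides a swarm by the divergence of the mass flux. STAR [13] compares inflow and outflow across regions of a known map, and its guarantee assumes bounds on errors that include changes in the stored gas. Storage is the main obstacle to following a flux, since a passing puff can look like a source. None of the works above bounds the search time in a general unknown unsteady flow.

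We obtain such a bound for smooth, statistically stationary transport, under the sensing, integrability and initialization assumptions of Section II. No concavity, mean wind, mixing property or plume model is required. The contributions are as follows.

1. We propose a law that moves against the flux while a local signal exceeds an adaptive threshold, and waits otherwise. The threshold dynamics compensate exactly for storage. The source is reached almost surely, and the mean time is bounded, up to an arbitrarily small tuning loss, by
$$T^\star=\frac LV+(\Pi-1)\Big(\frac LV+\tau\Big).$$
The first term accounts for travel and the second for intermittency.
2. We prove that $T^\star$ is sharp in the worst case, including its constant, in $\mathbb R^3$ and in planar domains with obstacles. Position measurements, a map and unlimited memory do not improve it. Static laws for the probe velocity miss it by an unbounded factor.
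3. We deduce convergence from almost every initial position for a diffusing, decaying chemical in any smooth, uniformly bounded, stationary incompressible wind. Using the kinetic energy flux, which requires a pressure measurement, we also treat a fan in a smooth stationary Navier–Stokes flow.

The proof draws on Rantzer's density functions [14], the inventory–throughput relation known as Little's law [15], and the auxiliary level variable of slice sampling [16]. The treatment of finite escape adapts an argument of Teufel and Tumulka [17].

Section II formulates the problem, and Section III presents the control law and its analysis. Section IV treats plumes, fans and implementation errors. Section V concludes, and the Appendix proves the lower bound.

## II. Problem Formulation

Consider the unicycle
$$\dot z=u\,\vec v(\theta),\qquad \dot\theta=\omega,\qquad \vec v(\theta)=(\cos\theta,\sin\theta),$$
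with a probe at $p=z+r\vec v(\theta)$, where $r>0$. Let $\vec v^\perp=(-\sin\theta,\cos\theta)$. For any vector $F$, the standard inputs
$$u=\langle \vec v,F\rangle,\qquad \omega=r^{-1}\langle \vec v^\perp,F\rangle \tag{1}$$
give $\dot p=F$. They have the projected form of the law in [3] and use only the body-frame components of $F$. We therefore design $F$, subject to $|F|\le V$. The analysis holds in any dimension $n$. Walls constrain the probe, and clearance of the body is not considered.

Let $\Omega\subset\mathbb R^n$ be a domain with smooth, possibly empty, boundary. A *transport field* consists of a random density $c\ge0$, flux $j$, emission $\sigma\ge0$ and loss $\ell\ge0$ satisfying
$$\partial_tc+\operatorname{div}j=\sigma-\ell. \tag{2}$$
We write $P$ and $E$ for its law and expectation, and assume the following.

**(A1)** On $\mathbb R\times\overline\Omega$, the fields $c,j$ are $C^2$ and $\sigma,\ell$ are continuous. The flux is tangent to $\partial\Omega$. At each time, $\ell=0$ almost everywhere on $\{c=0,\ j=0\}$.

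**(A2)** The law $P$ is invariant under time shifts, and
$$0<q:=E\int_\Omega\ell\,dp<\infty,\qquad E\int_\Omega\max_{0\le t\le1}(c+|j|)\,dp<\infty.$$

Steady fields and periodic fields with a uniform random phase are stationary in this sense. Testing (2) against expanding cutoffs shows that $q$ is also the mean emission rate. Define
$$\tau=\frac1qE\int_\Omega c\,dp,\qquad L=\frac1qE\int_\Omega|j|\,dp,\qquad
\Pi=\frac{E\int_\Omega\sup_t\,(c+|j|/V)\,dp}{E\int_\Omega(c+|j|/V)\,dp}.$$
These are the mean residence time, the mean path length and the peak-to-mean ratio. We allow $\Pi=\infty$, and steady fields have $\Pi=1$. The robot knows none of these numbers.

The search begins at time zero. The field and the position $p(0)$ have the joint law
$$q^{-1}\ell(0,p)\,dp\,dP. \tag{3}$$
For first-order decay, $\ell=\gamma c$, this is a start at a detection whose rate is proportional to concentration. Starting at a detection is customary in plume search [8], [11]. In a ventilated room, (3) is a start at the exhaust. We write $P_0$ and $E_0$ for probability and expectation under (3), including any randomization of the controller.

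For a closed set $S$, let $T$ be the first time at which $p\in S$. We set $T=\infty$ if the trajectory never meets $S$, or if it touches a wall or ceases to exist before doing so. The share of emission outside $S$ is
$$\delta=\frac1qE\int_{\Omega\setminus S}\sigma\,dp.$$

**Flux-based source seeking control problem:** Using only $c$, $j$ and their derivatives at the probe, design a feedback with $|F|\le V$ such that $T<\infty$ almost surely whenever $\delta=0$. Determine the best bound on $E_0T$ that can be guaranteed in terms of $L$, $\tau$ and $\Pi$.

## III. Control Design and Analysis

### A. Threshold-gated flux-following control law

Fix $\varepsilon\in(0,1)$ and define the signal
$$J=c+\sqrt{\varepsilon^2c^2+|j|^2/V^2}. \tag{4}$$
More generally, we call a signal $J$ *admissible* if:

- it is locally Lipschitz on $\mathbb R\times\overline\Omega$ and jointly stationary with the transport field;
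- $J\ge c+|j|/V$, and on $\{J>0\}$ it is $C^2$ with $J>c$;
- $M(1)<\infty$, where $M(t)=E\int_\Omega\max_{0\le s\le t}J(s,p)\,dp$.

The signal (4) is admissible. If a bound $|j|\le Uc$ with $U>0$ is known, then so is $J=(1+U/V)c$.

Choose a smooth gate $\phi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1-\varepsilon]$, is positive on $[0,1)$ and vanishes on $[1,\infty)$. Put $I=\int_0^1\phi\ge1-\varepsilon$. The controller state is a threshold $h>0$. With $\phi=\phi(h/J)$, the control law is
$$\dot p=F=-\frac{\phi}{J-\phi c}\,j,\qquad
\dot h=G=-\frac{\phi}{J-\phi c}\,\frac hJ\,\big(c\,\partial_tJ+\langle j,\nabla J\rangle\big), \tag{5}$$
and $F=0$, $G=0$ when $h\ge J$. We initialize $h(0)=\xi_0J(0,p(0))$, where $\xi_0$ is drawn independently with density $\phi/I$.

Since $J-\phi c\ge|j|/V$, we have $|F|\le V$. When the signal falls below the threshold, the robot stops and keeps its threshold until the signal returns to that level. Where $J>0$, the ratio $\xi=h/J$ obeys
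$$\dot\xi=-\xi\,\partial_tJ/(J-\phi c).$$
In this form the law needs only one derivative of $J$, namely the one seen by a probe at rest.

**Theorem III.1.** *Assume (A1) and (A2), let $J$ be admissible, and let $S$ be closed. Then the law (5), initialized as above with the start (3), satisfies*
$$E_0\min(T,t)\le\frac{M(t)}{Iq}-\tau+\delta t\qquad\text{for all }t>0, \tag{6}$$
*and $P_0(T<\infty)\ge1-\delta$. In particular, if $\delta=0$, the probe reaches $S$ almost surely without touching a wall. If in addition $J$ is given by (4), then*
$$E_0T\le\frac{1+\varepsilon}{1-\varepsilon}\,\Pi\Big(\frac LV+\tau\Big)-\tau, \tag{7}$$
*and the right-hand side tends to $T^\star$ as $\varepsilon\to0$.*

The idea is to release fictitious robots wherever the quantity is lost. Their density in the variables $(p,h)$ never exceeds one, and their thresholds never exceed the local peak of $J$. Only a limited number can therefore be searching at once, which limits the duration of a typical search.

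**Proof.** Write $\zeta=(p,h)\in\mathcal X=\Omega\times(0,\infty)$. The vector field $(F,G)$ is $C^1$ on $\{J>0\}$ and vanishes on $\{h>J\}$. These open sets cover $\mathbb R\times\mathcal X$, so there are unique maximal solutions $\zeta(t;s,\zeta_0)$, with $C^1$ dependence on $\zeta_0$.

*Step 1: a density identity.* Define
$$a=\phi(h/J)/J,\qquad \rho=1-ac,\qquad D=c\,\partial_t+\langle j,\nabla\rangle,$$
with $a=0$ where $h\ge J$. Then $0<\rho\le1$, and $\int_0^\infty a\,dh=I$ wherever $J>0$. By (5),
$$\rho F=-aj,\qquad \rho G=-\frac{ha}{J}\,DJ.$$
The balance (2) gives
$$\partial_t\rho+\operatorname{div}_p(\rho F)=a(\ell-\sigma)-Da.$$
As a function of $(h,J)$, $a$ is homogeneous of degree $-1$, so $\partial_h(ha)=-J\partial_Ja$. Hence $\partial_h(\rho G)=\partial_Ja\,DJ=Da$, and
$$\partial_t\rho+\operatorname{div}_p(\rho F)+\partial_h(\rho G)=a\ell-a\sigma. \tag{8}$$

*Step 2: an occupation inequality.* Let $k=a\sigma/\rho$. Give a solution started at time $s$ the weight
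$$W(t;s,\zeta_0)=\exp\Big(-\int_s^tk(t',\zeta(t'))\,dt'\Big)$$
while it exists, and weight zero afterwards. We claim that for every realization, every $t$ and every measurable $\Psi\ge0$,
$$\int_{-\infty}^t\!\int_{\mathcal X}(a\ell)(s,\zeta_0)\,W(t;s,\zeta_0)\,\Psi(\zeta(t;s,\zeta_0))\,d\zeta_0\,ds\le\int_{\mathcal X}\rho(t,\zeta)\Psi(\zeta)\,d\zeta. \tag{9}$$

For each $s$, change variables to the endpoint $\zeta=\zeta(t;s,\zeta_0)$, and let $A(s)$ be the Jacobian determinant of $\zeta\mapsto\zeta_0$. The left-hand side becomes
$$\int_{\mathcal X}\Psi(\zeta)\int a\ell AW\,ds\,d\zeta,$$
where $s$ runs over the backward interval of existence of the solution through $(t,\zeta)$. Along that solution, Liouville's formula, (8) and $\partial_sW=kW$ give
$$\frac d{ds}(\rho AW)=(a\ell-a\sigma)AW+\rho kAW=a\ell AW.$$
The product $\rho AW$ is nonnegative and equals $\rho(t,\zeta)$ at $s=t$. The inner integral is thus at most $\rho(t,\zeta)$, which proves (9).

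Under $P_0$, the field and $\zeta(0)$ have the law $(Iq)^{-1}(a\ell)(0,\zeta)\,d\zeta\,dP$. Write $W(t)=W(t;0,\zeta(0))$, and let $\Psi(t,\zeta)\ge0$ be jointly stationary with the field. By stationarity, a start at $0$ observed at $t$ has the same law as a start at $-t$ observed at $0$. Taking expectations in (9) therefore yields
$$Iq\,E_0\int_0^\infty W(t)\,\Psi(t,\zeta(t))\,dt\le E\int_{\mathcal X}\rho(0,\zeta)\Psi(0,\zeta)\,d\zeta. \tag{10}$$

*Step 3: finite escape carries no weight.* Suppose a maximal solution ends at $t_*<\infty$. Its position stays bounded because $|F|\le V$. If $\log h$ also stayed bounded, the solution would remain in a compact subset of $\overline\Omega\times(0,\infty)$. There $F$ is Lipschitz and tangent to the wall, so by Grönwall's inequality the distance to the wall would stay bounded away from zero. The solution could then be extended. Hence $\log h$ is unbounded.

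On $\{J>0\}$ we have
$$\int_0^\infty\rho\,\frac{|G|}h\,dh=I\,\frac{|DJ|}J\le|\partial_tJ|+V|\nabla J|,$$
which is bounded on bounded sets. Apply (9) with $\Psi=\mathbf 1_{\{|p|\le R\}}|G|/h$, integrate over $|t|\le R$, and let $R$ run through the positive integers. For $a\ell\,d\zeta_0\,ds$-almost every start with $t_*<\infty$, we obtain
$$\int_s^{t_*}W\,\Big|\frac d{dt}\log h\Big|\,dt<\infty.$$
Since $W$ is nonincreasing and $\log h$ is unbounded, $W(t)\to0$ as $t\uparrow t_*$. By Fubini's theorem and stationarity, the same holds $P_0$-almost surely for starts at time zero. Consequently, almost surely,
$$W(t)+\int_0^tkW\,dt'=1\qquad\text{for all }t\ge0, \tag{11}$$
where the integrand is zero after $t_*$.

*Step 4: the threshold stays below the local peak.* Fix $\Theta>0$ and put
$$J_\Theta(t,p)=\max_{t-\Theta\le s\le t}J(s,p).$$
Let $t\in[0,\Theta]$ lie in the interval of existence. Let $s\in[0,t]$ be the last time at which $h(s)\le J(s,p(s))$. Such a time exists because the inequality holds initially. The state is constant on $[s,t]$, so
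$$h(t)=h(s)\le J(s,p(t))\le J_\Theta(t,p(t)).$$
Thus $\Psi=\mathbf 1_{\{h\le J_\Theta\}}$ equals one along the solution up to time $\Theta$. Since $\int_0^{J_\Theta}\rho\,dh=J_\Theta-Ic$, inequality (10) gives
$$E_0\int_0^\Theta W\,dt\le\frac{M(\Theta)}{Iq}-\tau. \tag{12}$$

*Step 5: conclusion.* Taking $\Psi=k\mathbf 1_{\{p\notin S\}}$ in (10), and using $\rho k=a\sigma$, gives
$$E_0\int_0^\infty kW\,\mathbf 1_{\{p\notin S\}}\,dt\le\delta.$$
On $\{T>t\}$, the integral in (11) is accumulated entirely outside $S$. Hence $P_0(T>t)\le E_0W(t)+\delta$. Integrating in $t$ and using (12) proves (6).

Next, let $Y(p)=\max_{0\le s\le1}J(s,p)$. For every integer $N\ge1$ and every $b>0$, stationarity gives
$$\frac1NE\max_{0\le s\le N}J(s,p)\le\frac bN+E\,(Y(p)-b)_+.$$
Letting $N\to\infty$ and then $b\to\infty$ shows that the left-hand side tends to zero for almost every $p$. It is bounded by the integrable function $EY(p)$, so $M(N)/N\to0$. Dividing (6) by $t=N$ gives $P_0(T=\infty)\le\delta$.

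Finally, the signal (4) satisfies $J\le(1+\varepsilon)(c+|j|/V)$, so
$$M(t)\le(1+\varepsilon)\,q\,\Pi\,(L/V+\tau).$$
For $\delta=0$, letting $t\to\infty$ in (6) proves (7). ∎

Bound (6) remains useful when rare peaks make $\Pi$ infinite, since it involves only the peaks within a window of length $t$.

### B. Optimality of the search time

We now compare (5) with arbitrary controllers. Given the starting point and an independent random seed, a *search strategy* assigns to each field, measurably, a path in $\Omega$ with speed at most $V$. We require only that sensing be causal and local. That is, the paths for two fields coincide until one of them meets the closure of the space–time set on which the fields differ. A strategy may use its position, the map, unlimited memory and a list of the possible fields.

**Theorem III.2.** *Let $V,L,\eta>0$, $\tau\ge0$ and $1\le\Pi<\infty$. In $\Omega=\mathbb R^3$, and also in a suitable planar domain with obstacles, there is a finite family of smooth time-periodic transport fields satisfying (A1) and (A2) with the following properties.*

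1. *Each member has peak-to-mean ratio $\Pi$, and its mean path length and residence time are within $\eta$ of $L$ and $\tau$.*
2. *Every search strategy has $E_0T\ge T^\star-\eta$ on some member, where $S$ is the spatial support of that member's emission.*

*If $\tau>0$, each flux has the form $j=cw$ for an incompressible wind $w$, which the strategy may also measure.*

The proof is given in the Appendix. Together, Theorems III.1 and III.2 identify $T^\star$ as the sharp worst-case guarantee in terms of $L$, $\tau$ and $\Pi$. Particular plumes may still allow faster searches.

### C. Necessity of a controller state

A *static law* prescribes $\dot p$, with $|\dot p|\le V$, as a function of $c$, $j$ and finitely many of their derivatives at the probe. Gradient ascent and upwind following are examples.

**Proposition III.3.** *For every static law in $\mathbb R^2$ and every $N\ge1$, there is a smooth time-periodic transport field with $c=0$ and $T^\star<\infty$ for which $E_0T>NT^\star$. Here $S$ is the spatial support of the emission.*

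**Proof.** Write $p=(x,y)$. Let $\vartheta$ and $b$ be smooth functions with values in $[0,1]$. Take $\vartheta$ supported in $[-1,2]$, equal to $1$ on $[0,1]$ and monotone on each side. Take $b$ supported in $[-3,3]$ and equal to $1$ on $[-2,2]$. Put
$$j_1=-\vartheta(x)b(y/R)e_1,\qquad \mathcal R=(0,1)\times(-2R,2R).$$
In both fields below, $\sigma$ and $\ell$ are the positive and negative parts of $\operatorname{div}j$, and they lie on opposite sides of $\mathcal R$. With probability at least $1/3$, the start has $|y|\le R$. In that case, either the probe crosses $\mathcal R$ horizontally or $T\ge R/V$.

Let $v_\epsilon$ be the component along $-e_1$ of the velocity commanded where the flux is locally constant and equal to $\epsilon e_1$. Suppose first that $v_\epsilon<V/(9N)$ for some $\epsilon>0$. The steady flux $-\epsilon j_1$ has $T^\star\le3/V$, and a crossing takes longer than $9N/V$. With $R>9N$, we obtain $E_0T>3N/V\ge NT^\star$.

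Otherwise $v_\epsilon\ge V/(9N)$ for every $\epsilon>0$. Take
$$j=g(t)j_1+\epsilon j_2,$$
where $j_2$ is smooth, compactly supported, divergence free and equal to $e_1$ on $\mathcal R$. Choose a smooth pulse $0\le g\le1$ of period $1/(2V)$, supported on a fraction $1/(10N)$ of each period, with mean at least $1/(20N)$.

Over a full period spent in $\mathcal R$, the mean of $\dot x$ is at most
$$\frac V{10N}-\frac9{10}\cdot\frac V{9N}=0.$$
Over part of a period, $x$ increases by at most $1/2$. The probe therefore cannot cross $\mathcal R$ toward the source, and $E_0T\ge R/(3V)$. For fixed $R$ and sufficiently small $\epsilon$,
$$T^\star=\frac1{qV}\int\sup_t|j|\,dp\le\frac{61N}V.$$
Choosing $R>183N^2$ completes the proof. ∎

## IV. Flux Measurements for Plumes and Fans

In this section we use the signal (4). We call a random field *uniformly smooth* if it and each of its derivatives are bounded by deterministic constants.

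### A. Chemical plumes

A chemical with diffusivity $\kappa>0$ and decay rate $\gamma>0$ in a wind $w$ satisfies (2) with
$$j=cw-\kappa\nabla c,\qquad \ell=\gamma c.$$
The direction $-j$ combines upwind motion with gradient ascent. In calm air only gradient ascent remains.

**Corollary IV.1.** *Let $w$ be a stationary, uniformly smooth, incompressible wind on $\mathbb R^n$. Let $\sigma\ge0$ be a fixed, smooth, nonzero, time-independent emission with compact support $S$, and let $c$ be the resulting stationary plume. Then $\Pi<\infty$, $\tau=1/\gamma$, and (7) holds. For almost every wind, the probe reaches $S$ from almost every initial state with $0<h(0)<J(0,p(0))$.*

**Proof.** The plume is the increasing limit of the solutions started from zero at times tending to $-\infty$. Choose $\alpha>0$ with $\kappa\alpha^2+\alpha\sup|w|\le\gamma/2$. For large $C$, the function $C\exp(-\alpha\langle e,p\rangle)$ is a supersolution for every unit vector $e$. The maximum principle gives $0<c\le C\exp(-\alpha|p|)$, and interior parabolic estimates give the same decay for $\nabla c$.

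Hence (A1) and (A2) hold, $\Pi<\infty$, and $q=\gamma E\int c\,dp$. Theorem III.1 applies with $\delta=0$. The initial density $a\ell/(Iq)$ is positive on $\{0<h<J\}$, so the last claim follows from Fubini's theorem. ∎

### B. Airflow sources

For a source of air, take $c=0$ and $j=w$. Law (5) becomes
$$F=-V\phi\,\frac w{|w|},\qquad \dot h=h\,\langle F,\nabla\log|w|\rangle.$$
It uses the wind and the gradient of its strength, without assuming that they are aligned.

A fan supplies energy rather than air. Consider the Navier–Stokes equations in a bounded room,
$$\partial_tw+(w\cdot\nabla)w+\nabla\pi=\nu\Delta w+f,\qquad \operatorname{div}w=0,\qquad w|_{\partial\Omega}=0,$$
where $\nu>0$ and the force $f$ is supported in the fan region $S$. The kinetic energy and its flux are
$$c=\tfrac12|w|^2,\qquad j=(c+\pi)w-\nu\nabla c. \tag{13}$$
The probe must now also measure the total pressure $c+\pi$.

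**Corollary IV.2.** *Let $(w,\pi,f)$ be a stationary, uniformly smooth solution with $P(w\not\equiv0)>0$. With the fields (13), $\Pi<\infty$ and (7) holds. For almost every flow, the probe reaches the fan from almost every initial state with $\nabla w(0,p(0))\ne0$ and $0<h(0)<J(0,p(0))$.*

**Proof.** Taking the inner product of the momentum equation with $w$ gives (2) with
$$\sigma=\langle f,w\rangle_+,\qquad \ell=\nu|\nabla w|^2+\langle f,w\rangle_-.$$
The flux vanishes on the walls, and $\nabla w=0$ almost everywhere on $\{w=0\}$, so (A1) holds. The no-slip condition and $P(w\not\equiv0)>0$ give $q>0$. Boundedness gives the rest of (A2) and $\Pi<\infty$. Since $\delta=0$, the claims follow as in Corollary IV.1. ∎

### C. Implementation errors

Suppose that the implemented rates $(\dot p,\dot h)$ differ from (5) by at most $\eta$, for instance through sampling or sensor hysteresis. Let $T_\eta$ be the time needed to enter a fixed open neighborhood of $S$. For each start with $T<\infty$, Grönwall's inequality on $[0,T]$ gives $T_\eta\le T$ for all sufficiently small $\eta$. The reverse Fatou lemma then yields
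$$\limsup_{\eta\to0}E_0\min(T_\eta,t)\le E_0\min(T,t).$$
Thus (6) is recovered as the errors vanish. This argument gives no tolerance that is uniform over flows.

## V. Conclusions

For smooth, integrable, statistically stationary transport and exact local measurements, a balance law can take the place of concavity in source seeking. Started from (3), a unicycle with one adaptive threshold reaches the source almost surely. Its bound on the mean search time comes arbitrarily close to the sharp worst-case value $T^\star$.

The lower bound uses fields without diffusion and, in the plane, obstacles. Sharpness at fixed positive diffusivity or in the obstacle-free plane is not established here. Quantitative bounds under sensor noise and experimental validation are also left for future work.

## Appendix

**Proof of Theorem III.2.** We send short pulses down a thin tube whose route branches many times. A strategy can learn the next branch only while a pulse is passing.

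Write $p=(x,y)\in\mathbb R\times\mathbb R^{n-1}$. For a large integer $m$, set
$$\Delta=\frac L{m+3},\qquad x_i=i\Delta,\qquad \beta=\frac\tau L,\qquad \mu=\frac1V+\beta.$$
Then $T^\star=\Pi L\mu-\tau$.

*Step 1: nested channels.* Start with the closed cube of side $d_0=\Delta^2$ centered at $0\in\mathbb R^{n-1}$. For $i=1,\dots,m$, cut each cube of level $i-1$ into $K_i^{n-1}$ equal cubes. Its children are the closed cubes concentric with these pieces and of half their side, so that $d_i=d_{i-1}/(2K_i)$.

A word $\alpha$ of length $m$ selects one child at each level. Write $\alpha|i$ for its prefix of length $i$ and $Q_{\alpha|i}$ for the corresponding cube. Define the channel
$$C_{\alpha|i}=[x_{i+1},\infty)\times Q_{\alpha|i}.$$
We choose $K_1,\dots,K_m$ successively so that the following holds.

**(C)** A path of length at most $VT^\star$ meets at most a fraction $m^{-2}$ of the channels belonging to the children of any one cube.

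For $n=3$, sibling channels are at least $d_i$ apart. The path thus meets at most $1+2K_iVT^\star/d_{i-1}$ of the $K_i^2$ siblings.

For $n=2$, place a wall along $[x_i,\infty)\times\{y\}$ at every cut point $y$ of level $i$. Passing between sibling channels then takes length at least $\Delta$. The path meets at most $1+VT^\star/\Delta$ of the $K_i$ siblings.

In both cases (C) holds once $K_i$ is large enough.

*Step 2: the fields.* Let $\Gamma_\alpha(x)=0$ for $x\le0$. On $[x_{i-1},x_i]$, let $\Gamma_\alpha$ move along the segment from the center of $Q_{\alpha|i-1}$ to the center of $Q_{\alpha|i}$, with a fixed smooth profile that is constant near both ends. Keep it constant for $x\ge x_m$. Then $|\Gamma_\alpha'|=O(\Delta)$.

The *tube* of $\alpha$ is
$$\{-\Delta\le x\le x_{m+2},\ \ |y-\Gamma_\alpha(x)|\le d_m/4\}.$$
By convexity, its points with $x\ge x_i$ have $y\in Q_{\alpha|i}$. In the plane, all tubes therefore avoid all walls. Thicken the finitely many walls into disjoint smooth half-strips that still avoid the tubes, and let $\Omega$ be their complement.

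Choose a smooth nonzero $b\ge0$ supported in $\{|y|<d_m/4\}$. Choose a smooth $\vartheta$ supported in $(-\Delta,x_{m+2})$, equal to $1$ on $[0,x_{m+1}]$ and monotone on each side. For $\Pi>1$ and large $m$, put
$$\Lambda=\sqrt\Delta,\qquad \lambda=(1+\Delta)\Lambda/\Pi<\Lambda,\qquad \mathcal W=[0,\lambda]+\Lambda\mathbb Z.$$
Let $g\ge0$ be smooth and $\Lambda$-periodic, with maximum $1$, mean $1/\Pi$ and support in the interior of $\mathcal W$. For $\Pi=1$, take $g\equiv1$. Define
$$B=\vartheta(x)\,g(t+\beta x)\,b(y-\Gamma_\alpha(x)),\qquad c=\beta B,\qquad j=-B\,(1,\Gamma_\alpha'(x)).$$

Differentiation gives $\partial_tc+\operatorname{div}j=-\vartheta'gb$. Let $\sigma$ and $\ell$ be the positive and negative parts of this expression, and add a uniform random time shift. Assumptions (A1) and (A2) hold. The loss lies in $\{x\le0\}$ and is the same for all $\alpha$. The source lies in $C_{\alpha|i}$ for every $i\le m$.

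The peak-to-mean ratio is exactly $\Pi$. The mean path length and residence time are
$$\int\vartheta\sqrt{1+|\Gamma_\alpha'|^2}\,dx\qquad\text{and}\qquad\beta\int\vartheta\,dx.$$
They tend to $L$ and $\tau$ as $m\to\infty$, uniformly in $\alpha$. This proves property 1.

For $\beta>0$, we construct the wind in the volume-preserving coordinates $(x,\tilde y)=(x,y-\Gamma_\alpha(x))$. Take a smooth time-periodic cutoff $\chi(t,x,\tilde y)$, independent of $\alpha$, that equals $1$ near the support of $B$. Let it be supported in the tube and, if $\Pi>1$, in $\{t+\beta x\in\mathcal W\}$. The field
$$\beta^{-1}\big(-\partial_{\tilde y_1}(\tilde y_1\chi),\ \partial_x(\tilde y_1\chi)\big),$$
with zero third component if $n=3$, is divergence free. Its image $w$ in the original coordinates is divergence free and satisfies $j=cw$.

If $\Pi=1$, then $T\ge x_{m+1}/V\to T^\star$, and we are done. Assume from now on that $\Pi>1$.

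*Step 3: guessing rarely succeeds.* Fix the time shift, the starting point and the seed. Their joint law does not depend on $\alpha$. Absorb the shift into the starting time $t_0$. For $1\le i\le m$, define the closed space–time set
$$H_{\alpha|i-1}=\{x_{i-1}\le x\le x_{i+1},\ \ y\in Q_{\alpha|i-1},\ \ t+\beta x\in\mathcal W\}.$$
If $\alpha$ and $\alpha'$ share their prefix of length $i-1$, then their fields, including the winds, differ only in $H_{\alpha|i-1}$ and over the channels $C_{\alpha|i}$ and $C_{\alpha'|i}$.

For the path assigned to $\alpha$, let $s_i(\alpha)$ and $t_i(\alpha)$ be the first entrance times into $H_{\alpha|i-1}$ and $C_{\alpha|i}$. Call $\alpha$ *lucky at level $i$* if
$$t_i(\alpha)\le\min\{s_i(\alpha),\,t_0+T^\star\}.$$

Among the words with a given prefix of length $i-1$ that are lucky at level $i$, choose $\alpha^*$ with the largest $t_i$. Let $\alpha$ be another such word. Their paths coincide until the common path meets $H_{\alpha|i-1}$, $C_{\alpha|i}$ or $C_{\alpha^*|i}$. None of these meetings can occur before $t_i(\alpha)$, because $s_i(\alpha)\ge t_i(\alpha)$ and $t_i(\alpha^*)\ge t_i(\alpha)$. Hence the path of $\alpha^*$ meets $C_{\alpha|i}$ by time $t_0+T^\star$.

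A single path of length at most $VT^\star$ thus meets the channels of all these lucky words. By (C), at most a fraction $m^{-2}$ of all words is lucky at level $i$. At most a fraction $1/m$ is therefore lucky at some level.

*Step 4: counting pulses.* Suppose that $\alpha$ is never lucky and that $T\le T^\star$. Since the source lies in every $C_{\alpha|i}$, we have
$$s_i<t_i\le t_0+T\qquad(1\le i\le m).$$
For $k\ge i+2$, the spatial projection of $H_{\alpha|k-1}$ lies in $C_{\alpha|i}$, so $s_k\ge t_i>s_i$. Moreover, $x(s_k)-x(s_i)\ge(k-i-2)\Delta$. By the speed limit, the phases $\psi_i=s_i+\beta x(s_i)\in\mathcal W$ satisfy
$$\psi_k-\psi_i\ge(k-i-2)\Delta\mu.$$
Each interval of $\mathcal W$ therefore contains $\psi_i$ for at most $\lambda/(\Delta\mu)+3$ indices $i$.

All the phases lie in $[t_0,t_0+T+\tau]$, which meets at most $(T+\tau)/\Lambda+2$ intervals of $\mathcal W$. Consequently,
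$$m\le\Big(\frac\lambda{\Delta\mu}+3\Big)\Big(\frac{T+\tau}\Lambda+2\Big),$$
that is,
$$T\ge T_m:=\frac{m\Delta\mu\Lambda}{\lambda+3\Delta\mu}-\tau-2\Lambda.$$
As $m\to\infty$, we have $m\Delta\to L$, $\lambda/\Lambda\to1/\Pi$, $\Delta/\Lambda\to0$ and $\Lambda\to0$. Hence $T_m\to\Pi L\mu-\tau=T^\star$.

For every shift, starting point and seed, at least a fraction $1-1/m$ of the words thus has $T\ge\min(T_m,T^\star)$. Averaging shows that some word satisfies
$$E_0T\ge(1-1/m)\min(T_m,T^\star).$$
For large $m$, the right-hand side exceeds $T^\star-\eta$. This proves property 2. ∎
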